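\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\sred}{\mathbf{E}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\| #1 \right\|}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment*{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}
\newenvironment*{proof*}[1]{\begin{trivlist}\item[]
\noindent\textbf{Proof of #1:}}{$\Box$\par\end{trivlist}}

\title{On Stationary Processes Generated by \\
  Recurrent Hidden Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Every stationary process over a finite alphabet is a function of a
  transient Markov chain with countably many states. We study what
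  happens when the chain has to be recurrent, though not necessarily
  positive recurrent. We prove that a stationary finite-alphabet
  function of an irreducible aperiodic recurrent chain is Bernoulli,
  that is, isomorphic to an i.i.d.\ process. Nothing is assumed about
  the initial distribution or the tails of the return times. This
  becomes a characterization of Bernoulli processes if we permit
  errors of density zero and require that the current hidden state be
  sufficient for the observable future. The proof rests on a new form
  of Ornstein's very weak Bernoulli criterion, in which the block
  length is random and may depend on the process. We also show that a
  mixing nonnull process with finite excess entropy coincides at all
  positive times with a function of a recurrent chain, with
  probability as close to one as desired. Two examples show that null
  recurrence matters. In the first, the pointwise mutual information
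  between adjacent blocks obeys a power law almost surely, which no
  stationary chain with countably many states can achieve. The second
  has finite excess entropy, but no positive recurrent chain
  approximates it in the above sense.
\end{abstract}

\section{Introduction}
\label{secIntro}

It is an old question which stationary processes are functions of
Markov chains. For finitely many hidden states it was answered by
Heller \cite{Heller}. Such processes have finite excess entropy, that
is, finite mutual information between the past and the future. By
contrast, Hilberg \cite{Hilberg} conjectured that in natural language
the information between adjacent blocks grows like a power of their
length. Travers and Crutchfield \cite{TC} showed that countably many
hidden states suffice for infinite excess entropy, and D\k{e}bowski
\cite{Deb14} showed that they suffice for the power law. The latter
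author also remarked that his examples store their memory in an
artificial way. He asked what, besides the growth of mutual
information, separates complex sources from simple ones.

Both \cite{TC} and \cite{Deb14} assume that the hidden chain is
stationary, because otherwise there is no restriction at all: the
chain $Y_i=(X_1,\dots,X_i)$ generates an arbitrary process $(X_i)$.
This chain never forgets anything and is transient, whereas a
stationary chain is positive recurrent. Between the two lie the null
recurrent chains, which clear their memory infinitely often but after
waiting times of infinite mean. Such a chain has no stationary
distribution, and yet its output can be exactly stationary. This
intermediate case is our subject.

Let us recall what is known in the positive recurrent case. A
finite-valued function of a stationary irreducible aperiodic chain is
weak Bernoulli, and so it is isomorphic to an i.i.d.\ process by the
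theorem of Friedman and Ornstein \cite{FO}. In the opposite direction,
Lalley \cite{Lalley}, Berbee \cite{Berbee}, and Comets, Fern\'andez
and Ferrari \cite{CFF} constructed positive recurrent representations
under quantitative continuity assumptions on the conditional
probabilities. Related results for boundaries of groups are due to
Connell and Muchnik \cite{CM}. Holroyd, Hutchcroft and Levy \cite{HHL}
treated a class of finitary factors with finite mean coding radius.
Mixing conditions alone are not enough, as Berbee and Bradley
\cite{BB} showed with a process over a countable alphabet.

In this paper we prove that the conclusion of Friedman and Ornstein
holds under recurrence alone. Thus a mixing process that is not
Bernoulli can be generated only by transient states. The classical
argument is unavailable, since the output of a null recurrent chain
need not be weak Bernoulli. The regeneration times have density zero,
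and the chance of meeting one at any given large scale may be
negligible. We therefore collect regenerations from many scales and
show that the scales hardly interfere. This yields two new
characterizations of Bernoulli processes. We then show that recurrent
chains reach much further than stationary ones. They reproduce every
mixing nonnull process with finite excess entropy, up to an
arbitrarily small total variation distance on the whole infinite
future. They can also make Hilberg's law hold for almost every
realization, whereas for stationary chains it can hold only in
expectation.

The statements are collected in Section \ref{secResults} and proved in
Section \ref{secProofs}.

\section{Results}
\label{secResults}

Throughout, $X=(X_i)_{i\in\mathbb{Z}}$ is a stationary process over
the finite alphabet $\mathbb{X}=\{0,1,\dots,D-1\}$, and
$X_k^l=(X_i)_{k\le i\le l}$. We write $\law(\cdot)$ for the law of a
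random variable and put $\mu=\law(X_1^\infty)$ and
$\mu^-=\law(X_{-\infty}^0)$. The shift is denoted by $\sigma$. The
total variation norm $\norm{\cdot}$ is scaled so that singular
probability measures are at distance $2$. For words $u$ and $v$ of
equal length, $d(u,v)$ is the fraction of positions at which they
differ. Logarithms are binary, mixing is meant in the sense of ergodic
theory, and the probability space is enlarged whenever necessary.

By a Markov chain we mean a time-homogeneous chain $Y=(Y_i)_{i\ge1}$
on a countable set $\mathbb{Y}$ with an arbitrary initial
distribution. We say that $X$ is a \emph{function} of $Y$ if
$X_i=f(Y_i)$ for all $i\ge1$ and some $f:\mathbb{Y}\to\mathbb{X}$.
More generally, we say that $Y$ \emph{tracks} $X$ if there are a map
$f:\mathbb{Y}\to\mathbb{X}$ and probability measures $\nu_y$,
$y\in\mathbb{Y}$, such that almost surely
\begin{gather}
  \label{Sufficient}
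  P(X_{n+1}^\infty\in\cdot\,|Y_1^n)=\nu_{Y_n}
  \quad\text{for all $n\ge1$},
  \\
  \label{Density}
  \lim_{n\to\infty}\frac1n\,\#\{1\le i\le n: f(Y_i)\neq X_i\}=0 .
\end{gather}
Condition (\ref{Sufficient}) says that the current state contains all
that the history of the chain knows about the observable future. Both
conditions hold if $X$ is a function of $Y$.

The process $X$ is called \emph{Bernoulli} if it is isomorphic to an
i.i.d.\ process. By the theorems of Ornstein \cite{Ornstein} and of
Ornstein and Weiss \cite{OW}, see also \cite[Chapter IV]{Shields},
this is equivalent to the very weak Bernoulli property. Since time
reversal preserves the class of Bernoulli processes, the criterion can
be stated as follows.
\begin{itemize}
\item[(V)] For every $\epsilon>0$ there are $n\ge1$ and a random word
  $W$ of length $n$, independent of $X_{n+1}^\infty$, such that $\sred
  d(W,X_1^n)\le\epsilon$.
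\end{itemize}
(Usually one also asks that $\law(W)=\law(X_1^n)$. By the triangle
inequality for the $\bar d$-distance, this only replaces $\epsilon$
with $2\epsilon$.) Here is our main result.

\begin{theorem}
  \label{theoMain}
  For a stationary process $X$ over a finite alphabet, the following
  conditions are equivalent.
  \begin{enumerate}
  \item[(i)] $X$ is Bernoulli.
  \item[(ii)] $X$ is tracked by an irreducible aperiodic recurrent
    Markov chain.
  \item[(iii)] For every $\epsilon>0$ and $N\ge1$ there is a random
    word $W$, of a finite random length $T\ge N$, such that
    \begin{align}
      \label{RandomLength}
      \sred d(W,X_1^T)\le\epsilon,
      \qquad
      \norm{\law(W,X_{T+1}^\infty)-\law(W)\otimes\mu}\le\epsilon .
    \end{align}
  \end{enumerate}
  In particular, if $X$ is a function of an irreducible aperiodic
  recurrent Markov chain then $X$ is Bernoulli.
\end{theorem}

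The length $T$ in (iii) may depend on the process, and no bound on its
distribution is assumed. If $X$ is known to be mixing, the assumptions
on the chain can be reduced to a single recurrent state.

\begin{theorem}
  \label{theoMixing}
  Suppose that $X$ is mixing and is a function of a Markov chain which
  visits some recurrent state with positive probability. Then $X$ is
  Bernoulli.
\end{theorem}

Next we turn to mutual information. The pointwise mutual information
between adjacent blocks, considered in \cite{Deb15}, is
\begin{align}
  \iota(n):=\log\frac{P(X_{-n+1}^n)}{P(X_{-n+1}^0)\,P(X_1^n)} .
\end{align}
Its mean $E(n)=\sred\iota(n)$ is the block mutual information, and
$E=\lim_n E(n)$ is the excess entropy. We will use the absolute
continuity condition
\begin{align}
  \label{AC}
  \law(X_{-\infty}^0,X_1^\infty)\ll\mu^-\otimes\mu .
\end{align}
Recall that $X$ is weak Bernoulli if
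$\norm{\law(X_{-\infty}^0,X_{g+1}^\infty)-\mu^-\otimes\mu}\to0$ as
$g\to\infty$. The following facts are standard, and we record them for
later use.

\begin{proposition}
  \label{theoStandard}
  Condition (\ref{AC}) holds if $E<\infty$, or if $X$ is weak
  Bernoulli, or if $X$ is a function of a stationary Markov chain.
  Under (\ref{AC}), $\iota(n)$ converges almost surely to a finite
  limit.
\end{proposition}

Call $X$ \emph{nonnull} if $P(X_0=x|(X_i)_{i\neq0})>0$ almost surely
for every $x\in\mathbb{X}$. Any process becomes nonnull if each letter
is independently replaced, with a small probability, by a uniformly
random one. This operation preserves mixing and does not increase $E$.
For mixing nonnull processes with finite excess entropy, a recurrent
chain can avoid errors altogether with high probability.

\begin{theorem}
  \label{theoFinite}
  Suppose that $X$ is mixing and nonnull, and that $E<\infty$ or, more
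  generally, that (\ref{AC}) holds. Then for every $\epsilon>0$ there
  are an irreducible aperiodic recurrent Markov chain $Y$ and a map
  $f$ such that
  \begin{align}
    \label{Forever}
    P\big(f(Y_i)=X_i\text{ for all }i\ge1\big)\ge1-\epsilon .
  \end{align}
  The process $(f(Y_i))_{i\ge1}$ is a concatenation of independent
  identically distributed words.
\end{theorem}

No continuity of the conditional probabilities and no mixing rate are
assumed here. In exchange, we obtain no bound on the tail of the word
length.

We now give two examples. By Proposition \ref{theoStandard}, the power
laws for $E(n)$ found in \cite{Deb14} are caused by rare events, since
$\iota(n)$ stays bounded along almost every realization. The first
example shows that null recurrence removes this limitation. It
combines the copying mechanism of \cite{TC,Deb14} with the slowly
changing facts of \cite{Deb12}. The additional feature is that a reset
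of one level also resets all lower levels.

\begin{example}[Copy with Nested Resets]
  \label{exOne}
  Fix $\beta\in(0,1)$ and let $r(k)=\lfloor2^{\beta k}\rfloor+k$ for
  $k\ge0$. Let $(S_i)_{i\in\mathbb{Z}}$ be the stationary Markov
  process on triples $(k,b,l)$, where $k\ge0$, $b\in\{0,1\}$, and
  $1\le l\le r(k)$, with the following transitions. For $l<r(k)$ it
  moves to $(k,b,l+1)$. For $l=r(k)$ it moves to $(k',b',1)$ with
  probability $2^{-k'-2}$. The stationary probability of $(k,b,l)$ is
  proportional to $2^{-k}$. A run from $(k,b,1)$ to $(k,b,r(k))$ is
  called a phrase of type $(k,b)$ and of level $k$.

  For each $k$ there is a register which holds $r(k)-1$ bits. During a
  phrase of type $(k,b)$, the process $X$ prints the content of
  register $k$ followed by the separator $2+b$. If $b=1$ then, after
  the phrase, registers $0,1,\dots,k$ are refilled with fresh
  independent fair bits. Every register is refilled infinitely often
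  in both directions of time, so this defines a stationary process
  over $\{0,1,2,3\}$.
\end{example}

\begin{proposition}
  \label{theoOne}
  The process of Example \ref{exOne} is a function of an irreducible
  aperiodic null recurrent Markov chain. It satisfies
  $E(n)=\Theta(n^\beta)$ and
  \begin{align}
    \label{AlmostSure}
    \lim_{n\to\infty}\frac{\log\iota(n)}{\log n}=\beta
    \quad\text{almost surely}.
  \end{align}
  Hence it is Bernoulli, but it is neither weak Bernoulli nor a
  function of a stationary Markov chain.
\end{proposition}

The second example shows that errors must be permitted in Theorem
\ref{theoMain}(ii). It also shows that in Theorem \ref{theoFinite} one
can ask neither for $\epsilon=0$ nor for positive recurrence. It plays
the role that the example of \cite{BB} plays for stationary chains.

\begin{example}[Repetition Avoiding Source]
  \label{exTwo}
  Let $\mathbb{X}=\{0,1\}$. Given a past $u=(\dots,u_{-1},u_0)$, call
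  $p\ge1$ active if the last $12p$ letters of $u$ have period $p$. If
  there is a largest active $p$, put $g(x|u)=1/4$ for $x=u_{1-p}$ and
  $g(x|u)=3/4$ for the other letter. Otherwise put $g(x|u)=1/2$. Let
  $X$ be a stationary process such that
  $P(X_1=x|X_{-\infty}^0)=g(x|X_{-\infty}^0)$.
\end{example}

\begin{proposition}
  \label{theoTwo}
  A process as in Example \ref{exTwo} exists. It is nonnull and
  Bernoulli, and $E<\infty$. If it is a function of a Markov chain
  then every state visited with positive probability is transient.
  Moreover, $\mu$ is singular to the law of every function of an
  irreducible positive recurrent chain.
\end{proposition}

We close with a comparison of three processes for which
$E(n)=\Theta(\sqrt n)$. The Heavy Tailed Mixing Copy of \cite{Deb14}
with $\alpha=3/2$ is generated by a positive recurrent chain. Example
\ref{exOne} with $\beta=1/2$ is generated by a null recurrent chain
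and by no stationary one. The simple random walk on $\mathbb{Z}$ in an
i.i.d.\ binary scenery has the same order of $E(n)$
\cite[Section 1.3]{Austin}, and it is mixing but not Bernoulli
\cite{Kalikow}. By Theorem \ref{theoMixing}, it can be generated only
by transient states. Thus the recurrence type of the hidden memory
separates sources which the growth of mutual information does not,
and this gives one answer to the question raised in \cite{Deb14}. We
do not have an intrinsic description of the processes that are
functions of recurrent chains with no errors at all.

\section{Proofs}
\label{secProofs}

Two lemmas come first. One says that a filtration can learn little
about a sequence of events which rarely changes. It will control the
interference between scales.

\begin{lemma}
  \label{theoSwitch}
  Let $\mathcal{H}_1\subset\dots\subset\mathcal{H}_{M+1}$ be
  $\sigma$-fields, let $C_1,\dots,C_M$ be events, and put
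  $C_{M+1}=\emptyset$. Then
  \begin{align*}
    \sum_{t=1}^M
    \sred\big[P(C_t|\mathcal{H}_{t+1})-P(C_t|\mathcal{H}_t)\big]^2
    \le 2\sum_{t=1}^M P(C_t\setminus C_{t+1}) .
  \end{align*}
\end{lemma}
\begin{proof}
  By orthogonality and a shift of the index, the left hand side equals
  \begin{align*}
    \sum_{t=1}^M
    \sred\big[P(C_t|\mathcal{H}_{t+1})^2-P(C_t|\mathcal{H}_t)^2\big]
    \le
    \sum_{t=1}^M
    \sred\big[P(C_t|\mathcal{H}_{t+1})^2
    -P(C_{t+1}|\mathcal{H}_{t+1})^2\big] .
  \end{align*}
  For $a,b\in[0,1]$ we have $a^2-b^2\le2\max(a-b,0)$. So the last
  bracket is at most $2P(C_t\setminus C_{t+1}|\mathcal{H}_{t+1})$.
\end{proof}

Let $\mathcal{T}$ be the future tail of $X$, that is, the intersection
over $m$ of the $\sigma$-fields generated by $X_m^\infty$. For a
stationary process over a finite alphabet, $\mathcal{T}$ coincides
with the past tail up to null sets \cite{RS}.

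\begin{lemma}
  \label{theoAtom}
  If $X$ is mixing and $\mathcal{T}$ has an atom then $\mathcal{T}$ is
  trivial.
\end{lemma}
\begin{proof}
  The shift maps an atom $A$ of $\mathcal{T}$ to an atom. Hence
  $P(A\cap\sigma^{-n}A)$ equals $0$ or $P(A)$. Since it tends to
  $P(A)^2>0$, we get $P(A)=1$.
\end{proof}

Two constructions will be used repeatedly. First, if $\xi$ is a
discrete random variable then there is a measurable map $F$ such that
$(X_1^\infty,F(X_1^\infty,V))$ has the law of $(X_1^\infty,\xi)$,
where $V$ is uniform on $[0,1]$ and independent of $X$. We say that
$F$ \emph{realizes} $\xi$. Second, let $W_1,W_2,\dots$ be i.i.d.\
nonempty finite words. Put $Y_i=(w,l)$ if the $i$-th letter of
$W_1W_2\cdots$ is the $l$-th letter of a word $W_j=w$, and let
$f(w,l)$ be that letter. This \emph{word chain} is a Markov chain. It
is irreducible and recurrent, because every word of positive
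probability occurs infinitely often. It is aperiodic if some word of
length $1$ has positive probability.

\begin{proof*}{Theorem \ref{theoMain}, (iii)$\Rightarrow$(i)}
  We will verify (V). The idea of covering a long block by intervals
  of many lengths is familiar from the packing lemma of Ornstein and
  Weiss, see \cite[Chapter I]{Shields}. Here the covering must also be
  made independent of the future.

  \emph{Step 1: Choice of scales.} Fix positive integers $\Lambda$,
  $B$, $L$, and a number $\epsilon>0$. Put $R=2\Lambda BL$ and
  \begin{align*}
    \mathcal{S}=\{b2^j: B\le b<2B,\ j\ge0\},
  \end{align*}
  where $b$ and $j$ are integers. Consecutive elements of
  $\mathcal{S}$ have ratio at most $1+1/B$, and $\mathcal{S}$ is a
  disjoint union of $BL$ geometric progressions with ratio $2^L$.

  Given a word $W$ as in (iii) with $N\ge B$, append the least number
  of zeros which gives a word $W'$ of length $T'\in\mathcal{S}$. Then
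  \begin{align}
    \label{Padding}
    d(W',X_1^{T'})\le d(W,X_1^T)+1/B .
  \end{align}
  The map $(w,y)\mapsto(w',\sigma^{|w'|-|w|}y)$ sends
  $\law(W)\otimes\mu$ to $\law(W')\otimes\mu$. Hence $W'$ satisfies
  the second inequality in (\ref{RandomLength}), which can be written
  as
  \begin{align}
    \label{Independent}
    \sum_w\sred\abs{P(W'=w|X_{|w|+1}^\infty)-P(W'=w)}\le\epsilon .
  \end{align}

  Put $N_1=B$. For $r=1,\dots,R$, take such a word $W'_r$ of length
  $T'_r\ge N_r$, and then choose $N_{r+1}$ with
  $P(T'_r<N_{r+1})\ge1/2$. To each
  $m\in\mathcal{S}\cap[N_r,N_{r+1})$ attach a \emph{mark}, which
  equals $W'_r$ if $T'_r=m$ and equals a blank symbol $*$ otherwise.
  The probabilities of being nonblank add up to at least
  $R/2=\Lambda BL$. So they add up to at least $\Lambda$ on one of the
  progressions. Take the shortest initial segment $m_1,\dots,m_K$ of
  this progression on which the sum reaches $\Lambda$. Thus
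  $m_{k+1}=2^Lm_k$. Let $\xi_k$ be the mark attached to $m_k$, and put
  \begin{align*}
    \theta_k&=P(\xi_k\neq*),
    \qquad
    \gamma_k=\sred\big[d(\xi_k,X_1^{m_k});\,\xi_k\neq*\big],
    \\
    \delta_k&=\sum_{w\neq*}
    \sred\abs{P(\xi_k=w|X_{m_k+1}^\infty)-P(\xi_k=w)} .
  \end{align*}
  By this choice, (\ref{RandomLength}), (\ref{Padding}), and
  (\ref{Independent}), we have
  \begin{align}
    \label{Sums}
    \Lambda\le\sum_k\theta_k\le\Lambda+1,
    \qquad
    \sum_k\gamma_k\le R\epsilon+\frac{\Lambda+1}{B},
    \qquad
    \sum_k\delta_k\le R\epsilon .
  \end{align}

  \emph{Step 2: A tree of marks and an independent version of it.} Let
  $n=m_K$. A \emph{window} of rank $k$ is an integer interval
  $I=(jm_k,(j+1)m_k]$ contained in $(0,n]$. Any two windows are nested
  or disjoint. Let $F_k$ realize $\xi_k$, and for a window $I$ as
  above put
  \begin{align*}
    \xi_I=F_k(X_{jm_k+1}^\infty,V_I),
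  \end{align*}
  where the $V_I$ are independent uniform variables, independent of
  $X$. Write $J\prec I$ if $J\supsetneq I$ or if $J$ lies entirely to
  the right of $I$. This is a linear order, namely the depth-first
  order on the tree of windows, with children visited from right to
  left.

  Let $\mathcal{G}_I$ be the $\sigma$-field generated by
  $X_{n+1}^\infty$ and the $\xi_J$ with $J\prec I$. Let
  $\mathcal{R}_I$ be generated by $X_{n+1}^\infty$ and the $\xi_J$
  with $J$ entirely to the right of $I$. Finally, let
  \begin{align*}
    A_I=\{\xi_J=*\text{ for all }J\supsetneq I\} .
  \end{align*}
  The variables which generate $\mathcal{R}_I$ are functions of the
  letters to the right of $I$ and of the $V_J$ with $J\neq I$. By
  stationarity and Jensen's inequality, for $I$ of rank $k$ we get
  \begin{align}
    \label{Right}
    \sum_{w\neq*}\sred\abs{P(\xi_I=w|\mathcal{R}_I)-P(\xi_I=w)}
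    \le\delta_k .
  \end{align}

  Using a fresh uniform variable for each $I$, define $\eta_I$ so
  that, given $\mathcal{G}_I$, the pair $(\xi_I,\eta_I)$ is a maximal
  coupling of $P(\xi_I\in\cdot\,|\mathcal{G}_I)$ and $\law(\xi_I)$.
  Here $\eta_I$ is a function of $\xi_I$, of the variables generating
  $\mathcal{G}_I$, and of its own uniform variable. Then $\eta_I$ has
  the law of $\xi_I$, and it is independent of $\mathcal{G}_I$ and the
  $\eta_J$, $J\prec I$, taken together. Consequently the variables
  $\eta_I$ and $X_{n+1}^\infty$ are jointly independent.

  \emph{Step 3: The cost of the coupling.} For $I$ of rank $k$ put
  $e_I=P(A_I,\ \eta_I\neq\xi_I)$ and
  \begin{align*}
    \Delta_I=P(A_I|\mathcal{R}_I,\xi_I)-P(A_I|\mathcal{R}_I) .
  \end{align*}
  On $A_I$ we have $P(\xi_I=w|\mathcal{G}_I)
  =P(\xi_I=w,A_I|\mathcal{R}_I)/P(A_I|\mathcal{R}_I)$. Therefore
  \begin{align*}
    e_I\le\sum_{w\neq*}\sred
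    \abs{P(\xi_I=w,A_I|\mathcal{R}_I)-P(\xi_I=w)P(A_I|\mathcal{R}_I)} .
  \end{align*}
  Moreover,
  \begin{align*}
    P(\xi_I=w,A_I|\mathcal{R}_I)
    =P(\xi_I=w|\mathcal{R}_I)P(A_I|\mathcal{R}_I)
    +\sred\big[\mathbf{1}\{\xi_I=w\}\Delta_I\big|\mathcal{R}_I\big] .
  \end{align*}
  So (\ref{Right}) and the Cauchy--Schwarz inequality give
  \begin{align}
    \label{Cost}
    e_I\le\delta_k+\sred\big[\abs{\Delta_I};\,\xi_I\neq*\big]
    \le\delta_k+\big(\theta_k\sred\Delta_I^2\big)^{1/2} .
  \end{align}

  List the windows of rank $k$ from right to left as $I_1,\dots,I_M$,
  where $M=n/m_k$. Apply Lemma \ref{theoSwitch} with $C_t=A_{I_t}^c$
  and $\mathcal{H}_t=\mathcal{R}_{I_t}$, taking for
  $\mathcal{H}_{M+1}$ the whole $\sigma$-field. Since $\xi_{I_t}$ is
  $\mathcal{H}_{t+1}$-measurable, $\sred\Delta_{I_t}^2$ is at most the
  $t$-th term on the left hand side of the lemma. On the event
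  $C_t\setminus C_{t+1}$, the window $I_t$ is the leftmost window of
  rank $k$ inside some larger window with a nonblank mark. Hence
  \begin{align*}
    \frac1M\sum_{t=1}^M\sred\Delta_{I_t}^2
    \le\frac{2m_k}{n}\sum_{l>k}\frac{n}{m_l}\,\theta_l
    =2\sum_{l>k}2^{-L(l-k)}\theta_l .
  \end{align*}
  We insert this into (\ref{Cost}) and use the Cauchy--Schwarz
  inequality, first in $t$ and then in $k$. By (\ref{Sums}),
  \begin{align}
    \sum_I\frac{|I|}{n}\,e_I
    &\le\sum_k\delta_k
    +\sum_k\Big(2\theta_k\sum_{l>k}2^{-L(l-k)}\theta_l\Big)^{1/2}
    \nonumber\\
    &\le R\epsilon+(\Lambda+1)\Big(\frac{2}{2^L-1}\Big)^{1/2} .
    \label{Total}
  \end{align}

  \emph{Step 4: Conclusion.} Regard a nonblank $\xi_I$ or $\eta_I$ as
  a word written on the positions of $I$. For $1\le i\le n$, let $\hat
  X_i$ be the letter of $\eta_I$ at position $i$, where $I$ is the
  largest window such that $i\in I$ and $\eta_I\neq*$. If there is no
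  such window, put $\hat X_i=0$. The word $\hat X_1^n$ is independent
  of $X_{n+1}^\infty$. If $\hat X_i\neq X_i$ then one of the following
  happens:
  \begin{enumerate}
  \item[(a)] $\eta_I=*$ for all $I\ni i$;
  \item[(b)] for some $I\ni i$, the event $A_I$ holds and
    $\eta_I\neq\xi_I$;
  \item[(c)] for some $I\ni i$, the mark $\xi_I$ is nonblank and
    differs from $X$ at position $i$.
  \end{enumerate}
  Indeed, suppose that (a) and (b) fail. Descending through the
  windows which contain $i$, we see by induction that $\xi_I=\eta_I$
  up to and including the first window with $\eta_I\neq*$. So (c)
  holds. Event (a) has probability $\prod_k(1-\theta_k)\le
  e^{-\Lambda}$. Averaged over $i$, the probability of (b) is bounded
  by (\ref{Total}) and that of (c) by $\sum_k\gamma_k$. Thus
  \begin{align*}
    \sred d(\hat X_1^n,X_1^n)
    \le e^{-\Lambda}+(\Lambda+1)
    \Big[\frac1B+\Big(\frac{2}{2^L-1}\Big)^{1/2}\Big]+2R\epsilon .
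  \end{align*}
  Choosing first $\Lambda$, then $B$ and $L$, and finally $\epsilon$,
  we make this as small as we wish. Hence (V) holds.
\end{proof*}

\begin{proof*}{Theorem \ref{theoMain}, (ii)$\Rightarrow$(iii)}
  Fix a state $s$, and let $p_m(\cdot,\cdot)$ be the $m$-step
  transition probabilities. By (\ref{Sufficient}), the Markov
  property, and the stationarity of $X$,
  \begin{align*}
    \sigma^m\nu_s=\sum_y p_m(s,y)\nu_y,
    \qquad
    \mu=\sum_y P(Y_{m+1}=y)\nu_y .
  \end{align*}
  Orey's theorem \cite{Orey} states that for an irreducible aperiodic
  recurrent chain, the distributions after $m$ steps from any two
  initial laws approach each other in total variation. So we can fix
  $m$ with $\norm{\sigma^m\nu_s-\mu}\le\epsilon$. For $N'\ge N$, let
  $S$ be the first time $i\ge N'$ at which $Y_i=s$. Let $W$ be the
  word $f(Y_1)\cdots f(Y_S)$ followed by $m$ zeros. By
  (\ref{Sufficient}),
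  $\law(W,X_{T+1}^\infty)=\law(W)\otimes\sigma^m\nu_s$. By
  (\ref{Density}) and bounded convergence, $\sred d(W,X_1^T)\to0$ as
  $N'\to\infty$.
\end{proof*}

\begin{proof*}{Theorem \ref{theoMain}, (i)$\Rightarrow$(ii)}
  We first approximate $X$ by an infinite sequence of independent
  blocks. Then we restart this approximation at random times.

  For $k\ge1$, let $F_k$ realize a word given by (V) for
  $\epsilon=4^{-k}$, and let $n_k$ be its length. Put $n_0=1$ and
  $F_0=0$. Divide the positive integers into consecutive stages
  $k=0,1,\dots$, where stage $k$ consists of $(k+1)n_{k+1}$ intervals
  of length $n_k$. On an interval $(a,a+n_k]$ of stage $k$, write the
  word $F_k(X_{a+1}^\infty,V_a)$, with independent uniform variables
  $V_a$. Call the resulting infinite sequence $G(X_1^\infty,V)$. Each
  of these words is independent of the letters of $X$ to its right and
  the other $V_a$, taken together. Hence, if $t$ is the right endpoint
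  of an interval, the first $t$ letters of $G(X_1^\infty,V)$ are
  independent of $X_{t+1}^\infty$.

  Let $Z(t)$ be the number of positions $i\le t$ at which
  $G(X_1^\infty,V)$ differs from $X$. The fractions of errors in the
  successive intervals of stage $k$ form a segment of a stationary
  sequence with mean at most $4^{-k}$. By the maximal ergodic
  inequality, all their initial averages are at most $2^{-k}$, except
  with probability $2^{-k}$. Moreover, if $t$ lies in stage $k\ge1$
  then the interval containing $t$ has length at most $t/k$. By the
  Borel--Cantelli lemma, $Z(t)=o(t)$ almost surely. So there are
  constants $c_j\ge0$ such that
  \begin{align}
    \label{Prefix}
    P\big(Z(t)>c_j+t/j\text{ for some }t\big)\le2^{-j},
    \qquad j\ge1 .
  \end{align}
  Choose a random variable $\tau$, whose values are right endpoints of
  intervals, so that $P(\tau=1)>0$ and
  \begin{align}
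    \label{Heavy}
    P\big(\tau\ge J(c_1+\dots+c_{J+1})\big)\ge\tfrac12J^{-1/2},
    \qquad J\ge1 .
  \end{align}

  Let $\tau_j$ and $V^{(j)}$, $j\ge1$, be copies of $\tau$ and $V$,
  independent of each other and of $X$. Put $T_j=\tau_1+\dots+\tau_j$,
  and let $W_j$ consist of the first $\tau_j$ letters of
  $G(X_{T_{j-1}+1}^\infty,V^{(j)})$. The sequence $X_{T_1+1}^\infty$
  has law $\mu$ and is independent of $W_1$. By induction, the pair
  $(W_j,X_{T_{j-1}+1}^\infty)$ is independent of $(W_1,\dots,W_{j-1})$
  and has the law of $(W_1,X_1^\infty)$. Thus the words $W_j$ are
  i.i.d. Their word chain is irreducible, aperiodic, and recurrent,
  and it satisfies (\ref{Sufficient}) with
  $\nu_{(w,l)}=P(X_{l+1}^\infty\in\cdot\,|W_1=w)$.

  It remains to check (\ref{Density}). By (\ref{Prefix}), almost
  surely for all large $j$, every prefix of $W_j$ of length $t$
  contains at most $c_j+t/j$ errors. By (\ref{Heavy}), the inequality
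  $T_J\ge J(c_1+\dots+c_{J+1})$ fails with probability at most
  $\exp(-\sqrt J/2)$, so it holds for all large $J$. For $T_J<n\le
  T_{J+1}$, let $t_j$ be the number of positions $i\le n$ covered by
  $W_j$. The number of errors up to time $n$ is then at most
  $O(1)+n/J+\sum_j t_j/j=o(n)$.
\end{proof*}

\begin{proof*}{Theorem \ref{theoMixing}}
  Let $s$ be a recurrent state with $P(Y_t=s)>0$ for some $t$. Let
  $Y'$ be a copy of the chain started from $Y'_0=s$, let
  $X'_i=f(Y'_i)$, and let $\nu$ be the law of $(X'_i)_{i\ge1}$. By
  stationarity, $\mu\ge P(Y_t=s)\nu$, so there is a density
  $h=d\nu/d\mu$.

  The returns to $s$ cut $X'$ into i.i.d.\ words. A finite permutation
  of these words changes only finitely many letters. By the
  Hewitt--Savage law, $\nu$ is trivial on tail events. Hence
  $\{\sred[h|\mathcal{T}]>0\}$ is an atom of $\mathcal{T}$, and
  $\mathcal{T}$ is trivial by Lemma \ref{theoAtom}. The reverse
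  martingale theorem gives
  \begin{align*}
    \norm{\sigma^m\nu-\mu}
    =\sred\abs{\sred[h|X_{m+1}^\infty]-1}\to0 .
  \end{align*}

  Fix $m$ for which this norm is at most $\epsilon$. Couple the
  processes so that $X_i=X'_{m+i}$ for all $i\ge1$, except with
  probability $\epsilon/2$. Let $T$ be the first time $i\ge m+N$ at
  which $Y'_i=s$. Let $W$ be the word $X'_{m+1}\cdots X'_T$ followed
  by $m$ zeros, so that $|W|=T$. The sequence $(X'_{m+i})_{i>T}$ is
  independent of $W$ and has law $\sigma^m\nu$. Hence the two
  quantities in (\ref{RandomLength}) are at most $m/N+\epsilon/2$ and
  $2\epsilon$, respectively. As $\epsilon$ is arbitrary and $N$ may be
  arbitrarily large, condition (iii) of Theorem \ref{theoMain} holds.
\end{proof*}

In the remaining proofs we write
$\lambda=\law(X_{-\infty}^0,X_1^\infty)$ and $\Pi=\mu^-\otimes\mu$. We
regard both as measures on $\mathbb{X}^{\mathbb{Z}}$.

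\begin{proof*}{Proposition \ref{theoStandard}}
  The excess entropy is the relative entropy of $\lambda$ with respect
  to $\Pi$, so $E<\infty$ implies (\ref{AC}). A stationary chain
  extends to all integer times. Given $Y_0=y$, the past and the future
  are independent, with laws dominated by multiples of $\mu^-$ and
  $\mu$. Summing over $y$ gives (\ref{AC}).

  Let $X$ be weak Bernoulli and let $\Pi(\Gamma)=0$. Let $\Gamma_g$ be
  the set of pairs $(u,y)$ such that $(u,vy)\in\Gamma$ and
  $P(X_1^g=v|X_{g+1}^\infty=y)>0$ for some $v\in\mathbb{X}^g$. Then
  $\Pi(\Gamma_g)=0$, and hence $\lambda(\Gamma)\le
  P((X_{-\infty}^0,X_{g+1}^\infty)\in\Gamma_g)\to0$.

  Finally, under (\ref{AC}) the $\Pi$-martingale $2^{\iota(n)}$
  converges to $d\lambda/d\Pi$, which is positive and finite
  $\lambda$-almost surely.
\end{proof*}

\begin{proof*}{Theorem \ref{theoFinite}}
  We will paste together independent pieces of $X$ so rarely that the
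  seams cannot be detected. A similar effect for coin tossing was
  found by Harris and Keane \cite{HK}. The inductive choice of the
  lengths follows an idea used for random walks on amenable groups by
  Rosenblatt \cite{Rosenblatt} and by Kaimanovich and Vershik
  \cite{KV}.

  \emph{Step 1: We have $\Pi\ll\lambda$.} Suppose that $\mathcal{T}$
  has no atom. Then for every $k$ there is a variable, uniform on $k$
  values, which is almost surely both a function of the past and a
  function of the future. The two functions agree with
  $\lambda$-probability $1$ and with $\Pi$-probability $1/k$. For
  $k\to\infty$ this contradicts (\ref{AC}). So both tails are trivial
  by Lemma \ref{theoAtom}.

  Consider the countable group of maps which add, modulo $D$, a
  finitely supported sequence. As $X$ is nonnull, these maps preserve
  the null sets of $\lambda$. Hence they preserve the null sets of
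  $\mu^-$, $\mu$, and $\Pi$. Therefore $\Gamma=\{d\lambda/d\Pi>0\}$ is
  invariant up to $\Pi$-null sets, and we may take it to be exactly
  invariant. Each section of $\Gamma$, with the past or the future
  fixed, is then a tail event and has measure $0$ or $1$. By Fubini's
  theorem $\Pi(\Gamma)\in\{0,1\}$, so $\Pi(\Gamma)=1$.

  \emph{Step 2: One seam at a random place is invisible.} For a finite
  signed measure $\nu$ on $\mathbb{X}^{\mathbb{N}}$ put
  \begin{align*}
    M_N\nu=\frac1N\sum_{n=1}^N\law(X_1^n)\otimes\nu ,
  \end{align*}
  where a word and a sequence are identified with their concatenation.
  We claim that for every probability measure $\nu\ll\mu$,
  \begin{align}
    \label{Seam}
    M_N\nu\ll\mu,
    \qquad
    \lim_{N\to\infty}\norm{M_N\nu-\mu}=0 .
  \end{align}
  By Step 1, $\mu^-\otimes\nu$ has a density $\psi$ with respect to
  $\lambda$. The measure $\law(X_1^n)\otimes\nu$ is the law of
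  $X_{-n+1}^\infty$ under $\psi\lambda$, which is the law of
  $X_1^\infty$ under $(\psi\circ\sigma^n)\lambda$. So $M_N\nu$ is the
  law of $X_1^\infty$ under the density
  $N^{-1}\sum_{n=1}^N\psi\circ\sigma^n$. This density tends to $1$ in
  $L^1(\lambda)$ by the ergodic theorem, which proves (\ref{Seam}).

  \emph{Step 3: Infinitely many seams.} For integers $N_1,N_2,\dots$
  to be chosen, put
  \begin{align*}
    U_k=\sum_{j=1}^k2^{-j}M_{N_j},
    \qquad
    Q_k=2^{-k}\sum_{i\ge0}U_k^i\mu ,
    \qquad Q_0=\mu .
  \end{align*}
  The operator $U_k$ has norm $1-2^{-k}$. The measure $Q_k$ is a
  probability measure, $Q_k\ll\mu$, and $(1-U_k)Q_k=2^{-k}\mu$. Hence
  \begin{align*}
    (1-U_k)(Q_k-Q_{k-1})=2^{-k}(M_{N_k}Q_{k-1}-\mu),
  \end{align*}
  and so $\norm{Q_k-Q_{k-1}}\le\norm{M_{N_k}Q_{k-1}-\mu}$. Since
  $Q_{k-1}$ does not depend on $N_k$, by (\ref{Seam}) we can choose
  the $N_k$ successively so that this is at most $2^{-k}\epsilon$.
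  Then $Q_k$ converges in norm to a measure $Q$ with
  $\norm{Q-\mu}\le\epsilon$.

  Now draw i.i.d.\ words as follows. Choose a label $j$ with
  probability $2^{-j}$, a length $n$ uniformly in $\{1,\dots,N_j\}$,
  and a word with law $\law(X_1^n)$. The measure $Q_k$ is the law of
  their concatenation up to the first word with label greater than
  $k$, that word being replaced by an independ copy of $X_1^\infty$.
  The replacement affects the first $t$ letters with probability at
  most $t2^{-k}$. So $Q$ is the law of the whole concatenation. Words
  of length $1$ have positive probability. The word chain and a
  maximal coupling of $Q$ and $\mu$ give (\ref{Forever}).
\end{proof*}

\begin{proof*}{Proposition \ref{theoOne}}
  \emph{The hidden chain.} Call register $k$ open at time $i\ge1$ if a
  phrase of level $k$ has been in progress at some time in $[1,i]$ and
  the register has not been refilled since. Let $Y_i$ consist of
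  $S_i$, the finite set of open registers, and their contents. Given
  $Y_1^i$, the other registers are independent and uniform. So $Y$ is
  a Markov chain with countably many states, and $X$ is a function of
  $Y$.

  Let $s$ be the state in which $S_i=(0,1,1)$ and only register $0$ is
  open. It has a loop, because $r(0)=1$. From any state we can reach
  $s$ through a phrase $(k,1)$ with $k$ large, and from $s$ we can
  open any registers with any contents through phrases $(k,0)$. So $Y$
  is irreducible and aperiodic. Infinitely many phrases have a level
  exceeding all levels seen since time $1$, and infinitely many of
  those have $b=1$. Each of the latter closes all registers, and then
  $Y$ enters $s$ with probability $1/4$. So $Y$ is recurrent.

  \emph{Upper bounds.} On any interval of time, the values of $S$
  determine the separators and which positions display the same stored
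  bit. Thus the entropy of $(S,X)$ on the interval equals that of $S$
  plus the expected number of distinct stored bits displayed there. It
  follows that $E(n)$ is at most $H(S_0)$ plus the expected number of
  stored bits displayed both in $[-n+1,0]$ and in $[1,n]$. Here the
  entropy $H(S_0)$ is finite. The number of such bits from register
  $k$ is at most $r(k)$, and it is also at most the time spent at
  level $k$ during $[1,n]$. Hence, for a constant $C$,
  \begin{align*}
    E(n)\le H(S_0)+\sum_k r(k)\min(1,Cn2^{-k})=O(n^\beta) .
  \end{align*}

  The definition of $\iota(n)$ gives $\sred2^{-\iota(n)}\le1$, and
  $\sred2^{\iota(n)-\iota(n')}\le1$ for $n\le n'$. By the first
  inequality, the negative part of $\iota(n)$ has mean at most $\log
  e$. Markov's inequality and the Borel--Cantelli lemma now show that
  $\iota(2^j)\le j^22^{\beta j}$ for all large $j$. By the second
  inequality, for all large $j$ we also have
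  $\iota(n)\le\iota(2^j)+2j$ for every $n\le2^j$. Thus $\iota(n)\le
  n^{\beta+o(1)}$ almost surely.

  \emph{Lower bounds.} Let $G_{n,k}$ be the event that some binary
  word of length $r(k)-1$ appears between two separators both in
  $X_{-n+1}^0$ and in $X_1^n$. Given $S$, the content of a phrase is
  uniform. Hence $\Pi(G_{n,k})\le n^22^{1-r(k)}$, and therefore
  \begin{align}
    \label{Test}
    P\big(G_{n,k},\ \iota(n)\le r(k)/2\big)\le n^22^{1-r(k)/2} .
  \end{align}

  Call the phrase which contains time $0$ central. The types of the
  other phrases are i.i.d. On each side of the central phrase, find
  the nearest phrase of level at least $k$. Let $H_k$ be the event
  that both have level exactly $k$ and the left one has $b=0$. On one
  side, the level is exactly $k$ if and only if $k$ is a record value
  of the sequence of levels. By the lack of memory of the geometric
  distribution, these events have probability $1/2$ and are
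  independent in $k$. So the $H_k$ are independent and $P(H_k)=1/8$.

  Let $L_k$ be the total length of the two phrases and of the
  noncentral phrases between them. By Wald's identity, $\sred
  L_k=O(2^k)$. The event $G_{n,k}$ holds whenever $H_k$ holds, the
  central phrase has level less than $k$, and $L_k+r(k)<n$.

  Take $k=\lfloor\log n\rfloor-c$ with a large constant $c$. By
  Markov's inequality, $P(G_{n,k})\ge1/10$ for large $n$. Together
  with (\ref{Test}) and the bound on the negative part of $\iota(n)$,
  this gives $E(n)=\Theta(n^\beta)$.

  Next fix $\delta\in(0,1/2)$. By the Borel--Cantelli lemma, almost
  surely $L_k\le k^22^k$ for all large $k$, and for all large $j$ some
  $H_k$ with $(1-\delta)j\le k\le(1-\delta/2)j$ holds. Hence for all
  large $n$ the event $G_{n,k}$ holds for some
  $k\ge(1-\delta)\lfloor\log n\rfloor$. The bound (\ref{Test}) is
  summable over all such pairs $(n,k)$. So eventually
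  $\iota(n)>r(k)/2$ for that $k$. Letting $\delta\to0$ proves
  (\ref{AlmostSure}).

  The last sentence of the proposition follows from Theorem
  \ref{theoMain} and Proposition \ref{theoStandard}. If $Y$ were
  positive recurrent, then by convergence to equilibrium $X$ would be
  a function of its stationary version. So $Y$ is null recurrent.
\end{proof*}

\begin{proof*}{Proposition \ref{theoTwo}}
  Call a law tame if all its one-step conditional probabilities given
  the past lie in $[1/4,3/4]$. Under a tame law, a given block of
  length $l$ has period $p$ with probability at most $(3/4)^{l-p}$.

  \emph{Existence and excess entropy.} Define $g_K$ like $g$, but
  using only $p\le K$. It depends on the last $12K$ letters. Under any
  stationary tame law, $g_K$ differs from $g$, or from any $g_{K'}$
  with $K'>K$, with probability at most
  $\epsilon_K=\sum_{p>K}(3/4)^{11p}$. Take a weak limit point of the
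  stationary finite-order Markov laws with kernels $g_K$. It is
  stationary and tame. By the uniform bound just stated, its one-step
  conditional probability is $g$. Moreover,
  $E=\sum_{t\ge0}I(X_{t+1};X_{-\infty}^0|X_1^t)$. The $t$-th term is
  at most the expected relative entropy of $g$ with respect to
  $g_{\lfloor t/12\rfloor}$, which is at most $\epsilon_{\lfloor
    t/12\rfloor}\log3$. So $E<\infty$.

  \emph{Mixing properties.} Call a past $u$ regular if $u_{-6p+1}^0$
  has period $p$ for only finitely many $p$. Call a future $y$ regular
  if the same holds for $y_1^{6p}$. Under a tame law, both hold almost
  surely. Suppose that $p$ is active at a time $t$ with $0\le t<12p$.
  Then one of these two blocks has period $p$. So if $u$ and $y$ are
  regular then, for all large $t$, every active $p$ satisfies $12p\le
  t$, and $g(\cdot|uy_1^t)$ is determined by $y$.

  Consequently, for two regular pasts, the likelihood ratio of the
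  futures generated by $g$ is eventually constant, almost surely under
  either law. Thus these laws are equivalent, and so are $\lambda$ and
  $\Pi$. An event $A\in\mathcal{T}$ is determined both by the past and
  by the future. The two determinations disagree with
  $\lambda$-probability $0$ and with $\Pi$-probability
  $2P(A)(1-P(A))$. So $\mathcal{T}$ is trivial and $X$ is mixing.
  Flipping the letter at time $0$ preserves the null sets of $\mu^-$,
  hence of $\Pi$, hence of $\lambda$. So $X$ is nonnull.

  Now Theorem \ref{theoFinite} applies. The concatenation of the first
  $N$ words from that theorem satisfies (\ref{RandomLength}) with
  $4\epsilon$ in place of $\epsilon$. So $X$ is Bernoulli by Theorem
  \ref{theoMain}.

  \emph{Periodic sequences.} Let $x=www\cdots$, where $|w|=q$. We
  claim that
  \begin{align}
    \label{Periodic}
    P(X_1^n=x_1^n)=O\big((\sqrt3/4)^n\big),
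  \end{align}
  with a constant depending on $w$. Suppose that $12q\le n/2\le t<n$
  and $X_1^t=x_1^t$. Then $q$ is active at time $t$. If $p$ is active
  and $q\le p\le t-q$ then
  \begin{align*}
    x_{t+1}=x_{t+1-q}=x_{t+1-q-p}=x_{t+1-p} .
  \end{align*}
  So the letter $x_{t+1}$ has conditional probability $1/4$, unless
  some $p>t-q$ is active. In the latter case $X_{-10p+1}^0$ has period
  $p$ for some $p>n/2-q$. This event concerns the past only and has
  probability $O((3/4)^{9n/2})$. Outside it, the conditional
  probability of $x_1^n$ is at most $(3/4)^{\lceil
    n/2\rceil}(1/4)^{\lfloor n/2\rfloor}$. Since
  $(3/4)^{9/2}<\sqrt3/4$, we obtain (\ref{Periodic}).

  \emph{Transience.} Suppose that $X_i=f(Y_i)$ and $P(Y_t=s)>0$. For a
  word $w$ of length $q$ put
  $a(w)=P(X_{t+1}^{t+q}=w,\ Y_{t+q}=s|Y_t=s)$. By stationarity of $X$
  and the Markov property, the word $w$ repeated $j$ times has
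  probability at least $P(Y_t=s)a(w)^j$. Letting $j\to\infty$ in
  (\ref{Periodic}) gives $a(w)\le(\sqrt3/4)^q$. Summing over $w$, we
  see that the $q$-step return probability of $s$ is at most
  $(\sqrt3/2)^q$. This is summable, so $s$ is transient.

  Finally, a function of an irreducible positive recurrent chain has
  almost surely the word frequencies of its stationary version. By
  what we have just proved, that version does not have law $\mu$.
  Since $X$ is ergodic, the frequency of some word separates the two
  laws.
\end{proof*}

\end{document}
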